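\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\floatname{algorithm}{Auction}
\renewcommand\qedsymbol{$\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{\tt Example}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}

\title{The Tiered Cancellation Auction:\\ Nearly Efficient Two-Sided Trade in Thin Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carbon offsets vary so much in quality that an exchange may list nearly as many grades as it has traders. The standard guarantees for truthful double auctions need goods that are traded many times, and say nothing about such a market. We show that this thickness is unnecessary in the tiered model of Davis, Totschnig and Vetta, to which we add strategic sellers. There are $L$ quality tiers and $n$ risk-neutral traders, each trading at most $m$ items. A buyer has a private minimum tier, is indifferent to quality above it, and has private decreasing marginal values in $[0,1]$. A seller has a publicly certified tier and private increasing marginal costs. The exchange may discard or downgrade items. We give a prior-free mechanism that is truthful in expectation, is ex-post individually rational, and never runs a deficit. On every instance, its expected gains from trade are within $O(m\log^2(nmL))$ of the optimum, even if no two sellers offer the same quality. With a subsidy of $O(m\log(L+1))$, the loss falls to $O(m\log(L+1))$, whatever the number of traders. In the worst case, loss plus subsidy must be $\Omega(m)$. The main idea is to cancel trades fractionally and in pairs, at a rate that ignores all other bids of the two traders concerned.
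\end{abstract}

\section{Introduction}
An exchange must elicit values from its buyers and costs from its sellers, and it must pay the sellers out of what it collects. Myerson and Satterthwaite~\cite{MS83} showed that these requirements are incompatible with full efficiency. The usual remedy is a thick market. When a good is traded many times, one trade can be given up in order to price the others~\cite{McAfee92}. When goods are heterogeneous and each is traded once or twice, giving up one trade per good destroys the market.

We show that goods ordered by quality can supply this thickness to one another, provided buyers care only about meeting a minimum standard. Our mechanism, the \emph{tiered cancellation auction}, loses only as much as logarithmically many traders could gain. This is a bound on the total loss over all tiers. It holds although each trader has many units and private information about every one of them.

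\subsection{Background: Thin Markets for Carbon Offsets}
Davis, Totschnig and Vetta~\cite{DTV26} trace the low liquidity of voluntary offset markets to the heterogeneity of offsets and the absence of a central exchange. They model offsets as items in quality tiers, with buyers who will take anything that meets their standard. For a fixed supply, they extend Ausubel's clinching auction~\cite{Ausubel04} and obtain the Vickrey--Clarke--Groves (VCG) outcome.

But offsets are supplied by project developers, whose costs are private. Once the developers bid as well, the VCG outcome can require a subsidy as large as the entire gains from trade (Example~\ref{ex:ladder}). Whether a tiered exchange can be both nearly efficient and self-supporting is therefore a separate question. It is the one we answer.

\subsection{Background: Double Auctions}
McAfee's trade reduction mechanism~\cite{McAfee92} treats identical items and single-unit traders. It has been extended to spatially distributed markets by Babaioff, Nisan and Pavlov~\cite{BNP09}, and to matching markets by Babaioff et al.~\cite{BCGZ18}. These extensions keep single-unit traders and give up trades separately in different parts of the market. For instance, the guarantee of~\cite{BCGZ18} is a fraction $1-d/q$ of the optimum. Here $d$ bounds the number of classes of interchangeable agents with which an agent can trade, and $q$ is the smallest positive number of trading agents in a class.

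The closest work on multi-unit traders is by Segal-Halevi, Hassidim and Aumann. For identical items, their mechanism MUDA~\cite{MUDA} obtains a fraction $1-O(m\sqrt{(\ln k)/k})$ of the optimum, where $k$ is the efficient number of trades. Their mechanism MIDA~\cite{MIDA} allows $L$ kinds of goods and buyers with gross substitutes valuations. Its error bounds contain the factor $m^{2L+2}/\sqrt{k}$, where $k$ is now the largest volume of any one kind. Kojima and Yamashita~\cite{KY17} and Loertscher and Mezzetti~\cite{LM21} obtain asymptotic efficiency for identical items under distributional assumptions.

None of these guarantees is informative when each tier is traded a bounded number of times. Ours is, and it replaces the square-root error of random halving by a polylogarithmic one. In return we use a weaker incentive notion than MUDA and MIDA, which are truthful for every outcome of their coins. Our guarantee is additive, and our valuations are less general than those of MIDA.

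Several of our tools are standard. We smooth market clearing with the potential of Hanson's market maker~\cite{Hanson03} and of the exponential mechanism~\cite{MT07,HK12}. Payments follow Myerson~\cite{Myerson81}. Our reserve of items is related to Chu's padding~\cite{Chu09}, and our rounding is a randomized form of an argument of B\'ar\'any and Grinberg~\cite{BG81}. We raise start-up funds by learning prices from random samples~\cite{GHKSW06,MUDA} of doubling size~\cite{AWY14}. The new ingredient is the cancellation rule of Section~\ref{sec:cancel}.

\subsection{The Model}
There are $L$ tiers, numbered in increasing order of quality, and $n\ge2$ traders. Trader $i$ is a buyer, with sign $s_i=1$, or a seller, with sign $s_i=-1$. It has a tier $\ell(i)$ and $m$ numbers $z_{i1},\dots,z_{im}$.

A buyer values only items of tier $\ell(i)$ or above, and has marginal values $1\ge z_{i1}\ge\dots\ge z_{im}\ge0$ for them. A seller produces items of tier $\ell(i)$, at marginal costs $0\le z_{i1}\le\dots\le z_{im}\le\infty$. Zero values and infinite costs describe traders with fewer than $m$ units.

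The exchange knows $m$, $L$, the side of each trader and the tiers of the sellers. Everything else is private, and there is no prior. The exchange may discard items. It may also downgrade them: a buyer who declares tier $t$ receives items certified at exactly tier $t$, which are worthless to it if $t<\ell(i)$. Downgrading is not needed if the buyers' tiers are public.

An outcome specifies the number $X_i\in\{0,\dots,m\}$ of items bought or sold by each trader. By Hall's theorem, it is \emph{feasible} exactly when
\begin{equation}\label{eq:feas}
\sum_{i:\ell(i)\ge\theta}s_iX_i\le0\qquad\text{for }\theta=1,\dots,L.
\end{equation}
Its \emph{gains from trade} are $G=\sum_i s_i\sum_{k\le X_i}z_{ik}$, so the cost of a discarded item counts against us. Let $W$ be the maximum of $G$ over feasible outcomes. The \emph{loss} is $W-G$. Utilities are quasilinear and traders are risk-neutral. The \emph{deficit} is the net amount paid out by the exchange, which equals the sum of the utilities minus $G$.

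A randomized mechanism is \emph{truthful in expectation} if, whatever the others report, a sincere report maximizes a trader's expected utility over the coins of the mechanism. It is \emph{ex-post individually rational} if a sincere trader has non-negative utility for every outcome of the coins.

\subsection{Results and Overview}
Section~\ref{sec:mcafee} reviews trade reduction and explains why it fails here. It also records that loss plus deficit must be at least $m/54$ in the worst case. Section~\ref{sec:mech} defines the tiered cancellation auction. We prove in Sections~\ref{sec:eff} and~\ref{sec:pay} that its loss and its deficit are both $O(m\log(L+1))$, on every instance and for every outcome of the coins (Theorems~\ref{thm:eff} and~\ref{thm:deficit}). Their sum is thus optimal up to the logarithm.

Our main result, in Section~\ref{sec:finance}, removes the subsidy. The resulting auction is ex-post individually rational, never runs a deficit, and has expected loss $O(m\log^2(nmL))$ (Theorem~\ref{thm:main}). It therefore obtains a $1-o(1)$ fraction of the optimum whenever $W$ grows faster than this bound, however thin the individual tiers are. Section~\ref{sec:incentives} shows that both auctions are truthful in expectation (Theorem~\ref{thm:truth}).

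Both auctions are sealed-bid mechanisms. The constants in our bounds are large, and we have not tried to optimize them.

\section{McAfee's Trade Reduction Mechanism}\label{sec:mcafee}
In its simplest form, trade reduction finds the efficient trades and cancels the least valuable one. The remaining buyers pay the cancelled value, and the remaining sellers receive the cancelled cost. There are two obstacles to using it in our model.

\begin{example}\label{ex:ladder}
\ \\ $\blacktriangleright$
Let $m=1$. Tier $t$ contains one seller with cost $t/(4L)$ and one buyer with value $3/4+t/(4L)$. It is efficient for each buyer to trade with the seller in its tier, so $W=3L/4$. Removing any trader lowers $W$ by $3/4$. Hence VCG gives each of the $2L$ traders utility $3/4$, and its deficit equals $W$. On the other hand, cancelling one trade per tier cancels every trade.
\hfill$\blacktriangleleft$
\end{example}

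\begin{example}\label{ex:multi}
\ \\ $\blacktriangleright$
Take one tier, two sellers with one free item each, and a buyer with marginal values $0.9$ and $0.8$. Trade reduction cancels the buyer's second unit and charges $0.8$ for its first. By bidding $0.1$ for the second unit, the buyer cuts its price to $0.1$.
\hfill$\blacktriangleleft$
\end{example}

So cancellations must be shared between tiers, and a trader's bid for one unit must not affect the terms for its other units. Some loss is unavoidable, as the calculation of Myerson and Satterthwaite~\cite{MS83} shows when scaled to $m$ units.

\begin{proposition}
Suppose there is at least one trader on each side. Every individually rational mechanism that is truthful in expectation has an instance on which expected loss plus expected deficit is at least $m/54$.
\end{proposition}
\begin{proof}
Give one buyer tier $1$ and constant marginal value $v$, and one seller constant marginal cost $c$, where $v$ and $c$ are independent and uniform on $[0,1]$. All other values are zero and all other costs are infinite. Let $x\le y\le m$ be the expected quantities that these two buy and sell, given $v$ and $c$. By the envelope formula~\cite{Myerson81}, their expected utilities are at least $\Ex[(1-v)x]$ and $\Ex[cy]$. Loss plus deficit equals $W-2G$ plus the utilities. Its mean is therefore at least
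\[
\frac m6-\Ex[(3v-1)x-3cy]\ \ge\ \frac m6-m\,\Ex[(3v-1-3c)^+]\ =\ \frac m6-\frac{4m}{27}\ =\ \frac m{54}.\qedhere
\]
\end{proof}

\section{The Tiered Cancellation Auction Mechanism}\label{sec:mech}
Fix the parameters
\[
\delta=\frac1{2000},\qquad \alpha=10^{-5},\qquad \eps=\frac{\alpha}{m},\qquad \Lambda=\frac{\ln(L+1)}{\eps},\qquad R=11\Lambda .
\]
The mechanism is shown in Auction~\ref{alg:main}. It first buys a reserve of high-quality items. The remaining traders form the \emph{main market}, in which the $k$th unit of trader $i$ trades with a probability $x_{ik}(z)$ if the bid for it is $z$. The functions $x_{ik}$ are defined below. They determine the payments through the quantities
\[
U_i=\sum_k\int_0^{z_{ik}}x_{ik}(z)\,dz\ \text{ for a buyer},\qquad
U_i=\sum_{k:z_{ik}\le1}\int_{z_{ik}}^1x_{ik}(z)\,dz\ \text{ for a seller}.
\]

\begin{algorithm}[h]
\caption{The Tiered Cancellation Auction}\label{alg:main}
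\begin{algorithmic}[1]
\State Approach the sellers in a fixed order of decreasing tier. Buy from each, at price $1$, all its items of cost at most $1$, and dismiss it. Stop once the reserve holds at least $3\Lambda$ items. If the sellers run out first, \textbf{terminate}.
\State Let $t^*$ be the tier of the last seller approached. Dismiss all buyers with tier above $t^*$.
\State Compute the functions $x_{ik}$ for the remaining traders, by~\eqref{eq:x}.
\State Draw quantities with $\Pr[X_i\ge k]=x_{ik}(z_{ik})$, coupled as in Lemma~\ref{lem:round}.
\State Trade $X_i$ items with each remaining trader $i$, and charge it $s_i\sum_{k\le X_i}z_{ik}-U_i$.
\end{algorithmic}
\end{algorithm}

A negative charge is a payment to the trader. A sincere trader in the main market has utility exactly $U_i$, whatever quantity is drawn. The notation in the rest of this section refers to the main market.

\subsection{The Price Sweep}
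A \emph{unit} is a pair $a=(i,k)$ with $z_{ik}\le1$. It has bid $z_a=z_{ik}$, and it inherits the sign $s_a$ and tier $\ell(a)$ of its owner. List the units by increasing bid. Break ties between traders by index. Within a trader, list a buyer's units by decreasing $k$ and a seller's units by increasing $k$.

We imagine a price rising through this list. A \emph{moment} $\mu$ is a gap in the list, the two ends included. A unit $a$ also denotes the moment just before it, and a price $z$ that is not a bid denotes the gap containing it. A buyer's unit is \emph{active} until it is passed, and a seller's unit is active after it is passed. The \emph{net demand} $e_i(\mu)$ is $s_i$ times the number of active units of $i$. Passing any unit lowers its owner's net demand by one.

For a \emph{cut} $\theta\in\{1,\dots,L+1\}$, let $E_\theta=\sum_{i:\ell(i)\ge\theta}e_i$ be the excess demand in tiers $\theta$ and above. In a competitive market, the cut maximizing $E_\theta$ separates the tiers priced below the current price from those priced above it. We use a random cut instead. At each moment, and for each tier $t$, define
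\[
\pi(\theta)=\frac{e^{\eps E_\theta}}{\sum_{\theta'}e^{\eps E_{\theta'}}},\qquad
y_t=\sum_{\theta>t}\pi(\theta),\qquad
\sigma_t=y_t(1-y_t),\qquad
\lambda_t=\ln\frac{y_t}{1-y_t}.
\]
Thus $\sigma_t$ is large when tier $t$ is close to clearing. Give each unit $a$ the \emph{weight} $\omega_a=\eps\sigma_{\ell(a)}(a)\le\eps/4$. The \emph{clock} $c(\mu)$ is the total weight of the units before $\mu$, and the \emph{distance} between two moments is $d(\mu,\mu')=|c(\mu)-c(\mu')|$. The clock advances appreciably only at bids that are nearly marginal in their own tier.

A superscript $-D$ means that a quantity is recomputed with the traders in $D$ removed. We abbreviate this to $-i$ or $-ij$. Such a quantity depends on the moment only through which units of the other traders have been passed.

\subsection{The Cancellation Rule}\label{sec:cancel}
Let $\psi(u)=1/(1+e^{-u})$. For a trader $i$ of tier $t$, the \emph{base probability} of its $k$th unit is
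\[
\beta_{ik}(\mu)=\int_{k-1}^{k}\psi\big(s_i\lambda_t^{-i}(\mu)-\eps r\big)\,dr .
\]
This is a smoothed VCG allocation. We will reduce it slightly in order to raise revenue.

The \emph{partners} of $i$ are the units on the other side of the market, together with the exchange, written $*$. For a partner $b$ owned by trader $j$, and for the exchange, set
\begin{align*}
D(b)&=\{i,j\}, & \kappa_{ib}(\mu)&=\eps\,\sigma^{-ij}_{\ell(b)}(b)\,e^{-d^{-ij}(\mu,b)},\\
D(*)&=\{i\}, & \kappa_{i*}(\mu)&=e^{-c^{-i}(\mu)} .
\end{align*}
The trade probability is
\begin{equation}\label{eq:x}
x_{ik}(\mu)=\beta_{ik}(\mu)-h_i(\mu),\qquad\text{where}\quad
h_i(\mu)=\delta\sum_{\text{partners }b}\sigma_t^{-D(b)}(\mu)\,\kappa_{ib}(\mu).
\end{equation}
A bid $z\in[0,1]$ by trader $i$ determines a position among the other traders' units, and this defines $x_{ik}(z)$. For a seller, put $x_{ik}(z)=0$ when $z>1$. For an actual unit $a=(i,k)$, write $x_a$, $\beta_a$ and $h_a$ for the values at moment $a$.

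The rule has two essential features. First, the function $x_{ik}$ does not depend on any bid of trader $i$. Second, let $a$ and $b$ be units on opposite sides, owned by $i$ and $j$. Then the term of $b$ in $h_a$ and the term of $a$ in $h_b$ are the same number,
\[
f(a,b)=\delta\eps\,\sigma^{-ij}_{\ell(a)}(a)\,\sigma^{-ij}_{\ell(b)}(b)\,e^{-d^{-ij}(a,b)} .
\]
So a fraction $f(a,b)$ of a trade between $a$ and $b$ is cancelled, and demand and supply fall by \emph{exactly} the same amount. This is why both traders are removed. An approximate balance would not suffice, because small errors could accumulate over the $L$ tiers. We write $f(a,*)$ for the term of the exchange in $h_a$.

\subsection{The Auction is Well Defined}
For tiers $t$ and $t'$, let $\Gamma_{tt'}=y_{\max(t,t')}(1-y_{\min(t,t')})$. Note that $\Gamma_{tt'}\ge\sigma_t\sigma_{t'}$. We will also use the fact that $\ln\psi$ and $\ln\psi'$ are $1$-Lipschitz, and that $\psi'(\pm\lambda_t)=\sigma_t$.

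\begin{lemma}\label{lem:est}
The following hold at every moment $\mu$.
\begin{enumerate}
\item[(a)] Removing at most two traders changes each of $\pi(\theta)$, $\sigma_t$ and $\Gamma_{tt'}$ by a factor between $1/2$ and $2$.
\item[(b)] Passing a unit of tier $t'$ raises $y_t$ by an amount between $\eps\Gamma_{tt'}/2$ and $2\eps\Gamma_{tt'}$, where $\Gamma_{tt'}$ is evaluated just before the unit.
\item[(c)] For every trader $i$ and every unit $b$ on the other side,
\[
\tfrac12\omega_be^{-2d(\mu,b)}\le\kappa_{ib}(\mu)\le4\omega_be^{-d(\mu,b)/2},\qquad
e^{-2c(\mu)}\le\kappa_{i*}(\mu)\le2e^{-c(\mu)/2}.
\]
\item[(d)] $\sum_{\text{units }b}\omega_be^{-d(\mu,b)/2}\le5$, and $\sum_{\text{partners }b}\kappa_{ib}(\mu)\le21$.
\end{enumerate}
Parts (a) and (b) also hold in any market from which traders have already been removed.
\end{lemma}
\begin{proof}
(a) Removing two traders shifts the numbers $E_\theta$ by amounts lying in an interval of length $2m$. Each probability therefore changes by a factor of at most $e^{2\alpha}$, and each product of two probabilities by at most $e^{4\alpha}\le2$.

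(b) Let $\eta=1-e^{-\eps}\in[\eps/2,\eps]$. Passing the unit multiplies $e^{\eps E_\theta}$ by $1-\eta$ for the cuts $\theta\le t'$, and leaves the other cuts unchanged. The new value of $y_t$ is
\[
\frac{y_t-\eta\,(y_t-y_{t'})^+}{1-\eta(1-y_{t'})}\ =\ y_t+\frac{\eta\,\Gamma_{tt'}}{1-\eta(1-y_{t'})},
\]
and the denominator lies in $[1/2,1]$.

(c) Let $|D|\le2$. The units owned by $D$ have total weight at most $2m\eps/4=\alpha/2$. By (a), removing $D$ changes every other weight by a factor of at most $2$. Hence $d/2-\alpha/4\le d^{-D}\le2d$ for any two moments, and so $e^{-2d}\le e^{-d^{-D}}\le2e^{-d/2}$. The same holds for $c$, which is the distance from the start. Now apply (a) to the factor $\sigma^{-ij}_{\ell(b)}(b)$.

(d) The intervals $[c(b),c(b)+\omega_b)$ are disjoint and have length at most $\eps/4$. So the first sum is at most $e^{\eps/8}\int_{-\infty}^{\infty}e^{-|u|/2}\,du\le5$. The second bound follows from (c) and $\kappa_{i*}\le1$.
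\end{proof}

\begin{lemma}\label{lem:mono}
Each $x_{ik}(z)$ lies in $[0,1]$ and is non-increasing in $k$. It is non-decreasing in $z$ for a buyer, and non-increasing in $z$ for a seller. For a buyer, it is also non-increasing in the declared tier.
\end{lemma}
\begin{proof}
Let $t=\ell(i)$. Trader $i$ contributes to exactly the cuts $\theta\le t$, so
\begin{equation}\label{eq:lambda}
\lambda_t=\lambda_t^{-i}-\eps e_i .
\end{equation}
Hence $1\ge\beta_{ik}\ge\psi(s_i\lambda_t-2\alpha)\ge\sigma_t/2$. By Lemma~\ref{lem:est}(a,d), $0\le h_i\le42\delta\sigma_t$. Thus $x_{ik}\in[0,1]$. Monotonicity in $k$ holds because $\beta_{ik}$ decreases with $k$ and $h_i$ does not depend on $k$.

Next, regard $s_i\beta_{ik}$ as a function of $y_t^{-i}$. Its derivative is
\begin{equation}\label{eq:slope}
\int_{k-1}^k\frac{\psi'(s_i\lambda_t^{-i}-\eps r)}{\psi'(s_i\lambda_t^{-i})}\,dr\ \ge\ e^{-\alpha}\ \ge\ \frac12 .
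\end{equation}
On $[0,1]$, the function $x_{ik}$ changes only when $z$ passes a unit of another trader. Let this unit have tier $t'$, and write $\Gamma=\Gamma_{tt'}$. By~\eqref{eq:slope} and Lemma~\ref{lem:est}(a,b), $s_i\beta_{ik}$ rises by at least $\eps\Gamma/8$.

Consider one term $\sigma_t^{-D}\kappa$ of the sum defining $h_i$, and let $\kappa'$ be the new value of $\kappa$. If the unit is owned by a member of $D$, the term is unchanged. Otherwise $\sigma_t^{-D}$ moves by no more than $y_t^{-D}$ does, so by at most $4\eps\Gamma$. The clock $c^{-D}$ advances by $\eps\sigma_{t'}^{-D}$, so $|\kappa'-\kappa|\le2\eps\sigma_{t'}^{-D}\kappa$. The term therefore moves by at most
\[
4\eps\Gamma\kappa'+2\eps\sigma_t^{-D}\sigma_{t'}^{-D}\kappa\ \le\ 4\eps\Gamma(\kappa'+\kappa).
\]
By Lemma~\ref{lem:est}(d), $h_i$ moves by at most $168\delta\eps\Gamma\le\eps\Gamma/8$. So $s_ix_{ik}$ does not decrease.

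Finally, let a buyer raise its declared tier from $t$ to $t+1$, and put $w=\pi^{-i}(t+1)=y^{-i}_t-y^{-i}_{t+1}$. By~\eqref{eq:slope}, $\beta_{ik}$ falls by at least $w/2$. The factors $\kappa_{ib}$ are unchanged, and $|\sigma^{-D}_{t+1}-\sigma^{-D}_t|\le\pi^{-D}(t+1)\le2w$. So $h_i$ moves by at most $42\delta w\le w/2$.
\end{proof}

The lemma gives $x_{ik}(z_{ik})\ge x_{ik}(z_{i,k+1})\ge x_{i,k+1}(z_{i,k+1})$. Hence line 4 of the auction specifies a valid lottery for each trader. It remains to couple the lotteries.

\begin{lemma}\label{lem:round}
The quantities $X_i$ can be drawn from their prescribed lotteries so that the gains of the main market, and all the sums $\sum_{i:\ell(i)\ge\theta}s_iX_i$, always lie within $2m$ of their expectations.
\end{lemma}
\begin{proof}
Associate with $X_i$ the vector $(s_iX_i,\ s_i\sum_{k\le X_i}z_{ik})$. Each coordinate ranges over an interval of length at most $m$. Admit the traders one at a time, in decreasing order of tier. Call an admitted trader \emph{open} if its current lottery is not a point mass.

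Whenever three traders are open, choose two support points for each. Shifting probability within these three pairs gives three degrees of freedom. So some non-zero combination of shifts preserves the expected total vector. Move as far as possible along this direction or along its negative, with probabilities that make the expected move zero. Some support shrinks. Repeat until at most two traders are open, and then admit the next. At the end, draw from the remaining lotteries.

Each lottery evolves as a martingale, so $X_i$ has the prescribed law. When an initial segment of traders has been processed, its expected total still has its original value. After that, only its at most two open traders can change. So its realized total is within $2m$ of that value in each coordinate.
\end{proof}

\section{The Tiered Cancellation Auction is Nearly Efficient}\label{sec:eff}
We first bound the optimum of the main market. At any moment, let $F_\theta$ count the active buyer units with tier below $\theta$ and the active seller units with tier at least $\theta$. Then $F_\theta=B-E_\theta$, where $B$ is the number of active buyer units. Set
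\[
\nu=\min_\theta F_\theta,\qquad V=\int_0^1\nu(z)\,dz .
\]

\begin{lemma}\label{lem:V}
The optimal gains from trade of the main market are at most $V$.
\end{lemma}
\begin{proof}
In an optimal outcome, pair each unit bought with the unit that supplies it. A pair gains at most the length of the set of prices at which both its units are active. At such a price it contributes to every $F_\theta$, since either its buyer has tier below $\theta$ or its seller has tier at least $\theta$. So at most $\nu(z)$ pairs have both units active at price $z$. Integrating over $z$ proves the lemma.
\end{proof}

We will show that the base probabilities nearly attain $V$ and are nearly feasible. We will then show that the cancellations disturb neither property.

\begin{lemma}\label{lem:base}
For every moment $\mu$ and every tier $\theta_0$,
\[
\sum_{a\text{ after }\mu}s_a\beta_a\ \ge\ \nu(\mu)-\Lambda
\qquad\text{and}\qquad
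\sum_{a:\ell(a)\ge\theta_0}s_a\beta_a\ \le\ \Lambda .
\]
\end{lemma}
\begin{proof}
Let $\Phi=\eps^{-1}\ln\sum_\theta e^{\eps E_\theta}$, so that $\max_\theta E_\theta\le\Phi\le\max_\theta E_\theta+\Lambda$. Let $\Delta_a$ be the drop in $\Phi$ when unit $a$ is passed. For a trader $i$ of tier $t$, treat $e_i$ as a real variable. By~\eqref{eq:lambda},
\[
\frac{\partial\Phi}{\partial e_i}=\Pr\nolimits_\pi[\theta\le t]=1-\psi(\lambda_t^{-i}-\eps e_i).
\]
Passing $a=(i,k)$ moves $e_i$ from $k$ to $k-1$ for a buyer, and from $-(k-1)$ to $-k$ for a seller. Integrating gives $s_a\beta_a=1-\Delta_a$ for a buyer unit and $s_a\beta_a=-\Delta_a$ for a seller unit.

The first sum therefore equals $B(\mu)-\Phi(\mu)+\Phi(\mathrm{end})$. Since $\Phi\ge E_{L+1}=0$, this is at least $\nu(\mu)-\Lambda$.

For the second sum, let $\Phi'=\eps^{-1}\ln\sum_{\theta\ge\theta_0}e^{\eps E_\theta}$. Only traders with tier $t\ge\theta_0$ affect $\Phi'$, and for them
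\[
\frac{\partial\Phi'}{\partial e_i}=\Pr\nolimits_\pi[\theta\le t\mid\theta\ge\theta_0]\le\Pr\nolimits_\pi[\theta\le t].
\]
Hence $\sum_{\ell(a)\ge\theta_0}\Delta_a\ge\Phi'(\mathrm{start})-\Phi'(\mathrm{end})$. At the start, $\Phi'\ge E_{\theta_0}$, which is the number of buyer units in tiers $\theta_0$ and above. At the end, every $E_\theta$ is at most zero, so $\Phi'\le\Lambda$. The second inequality follows.
\end{proof}

Many trades may be cancelled in total. However, few cancellations straddle any one price or any one tier.

\begin{lemma}\label{lem:local}
Let $A$ be the set of units after some moment, or the set of units in tiers $\theta_0$ and above. Then $|\sum_{a\in A}s_ah_a|\le\Lambda$.
\end{lemma}
\begin{proof}
A pair with both units in $A$ contributes $f(a,b)-f(a,b)=0$. So it suffices to bound the terms $f(a,*)$ and the pairs split by $A$. By Lemma~\ref{lem:est}(a,c),
\[
f(a,*)\le\frac{4\delta}{\eps}\,\omega_ae^{-c(a)/2},\qquad
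f(a,b)\le\frac{8\delta}{\eps}\,\omega_a\omega_be^{-d(a,b)/2}.
\]
By Lemma~\ref{lem:est}(d), the terms $f(a,*)$ total at most $20\delta/\eps$. If a moment $\mu$ separates $a$ from $b$, then $d(a,b)=d(a,\mu)+d(\mu,b)$. So the pairs separated by $\mu$ total at most $(8\delta/\eps)\cdot5^2=200\delta/\eps$. This deals with the first kind of set.

For the second kind, no pair is split if $\theta_0=1$. Otherwise let $t=\theta_0-1$. Call a unit $a$ \emph{misplaced} if $\ell(a)>t$ and $y_t(a)\le1/2$, or if $\ell(a)\le t$ and $y_t(a)>1/2$. In both cases $\Gamma_{t,\ell(a)}\ge\sigma_{\ell(a)}/2$ at moment $a$. By Lemma~\ref{lem:est}(b), passing $a$ raises $y_t$ by at least $\omega_a/4$. As $y_t$ never decreases, the misplaced units have total weight at most $4$. The pairs containing one total at most $(8\delta/\eps)\cdot4\cdot5=160\delta/\eps$.

Every other split pair has one unit with $y_t\le1/2$ and one with $y_t>1/2$. These pairs are all separated by the first moment at which $y_t>1/2$, so they total at most $200\delta/\eps$. In every case the sum is at most $380\delta/\eps\le\Lambda$.
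\end{proof}

\begin{theorem}\label{thm:eff}
The outcome of Auction~\ref{alg:main} is always feasible. Under sincere bidding, its loss is always at most $R=O(m\log(L+1))$.
\end{theorem}
\begin{proof}
Suppose the auction terminates at line 1. Then fewer than $3\Lambda$ items have cost at most $1$. So $W\le3\Lambda$ and $G\ge-3\Lambda$, and the outcome is feasible.

Otherwise the reserve holds between $3\Lambda$ and $3\Lambda+m\le4\Lambda$ items, all of tier at least $t^*$. By Lemmas~\ref{lem:round}, \ref{lem:base} and~\ref{lem:local}, the main market exceeds each constraint~\eqref{eq:feas} by at most $2\Lambda+2m\le3\Lambda$. For $\theta\le t^*$, the reserve covers this excess. For $\theta>t^*$, no buyer remains. So the outcome is feasible.

By Lemmas~\ref{lem:base} and~\ref{lem:local}, the expected gains of the main market are
\[
\sum_as_az_ax_a=\int_0^1\sum_{a\text{ after }z}s_ax_a\,dz\ \ge\ V-2\Lambda .
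\]
By Lemma~\ref{lem:round}, its realized gains satisfy
\begin{equation}\label{eq:G}
G_{\mathrm{main}}\ge V-3\Lambda .
\end{equation}
The dismissed sellers supply at most $4\Lambda$ trades of an optimal outcome, each worth at most $1$. The dismissed buyers cannot be served by any other seller. So Lemma~\ref{lem:V} gives $V\ge W-4\Lambda$. Producing the reserve costs at most $4\Lambda$. Altogether $G\ge W-11\Lambda$.
\end{proof}

\section{Payments in the Tiered Cancellation Auction}\label{sec:pay}
In Example~\ref{ex:ladder}, VCG pays out the gains from trade twice. We now show that the cancellations bring the total utility down to essentially the gains themselves.

\begin{lemma}\label{lem:U}
In the main market, $\sum_iU_i\le V+2\Lambda$.
\end{lemma}
\begin{proof}
By definition,
\[
\sum_iU_i=\int_0^1\ \sum_{(i,k)\text{ active at }z}x_{ik}(z)\,dz .
\]
Fix a price $z$ that is not a bid. We show that the integrand is at most $\nu+2\Lambda$.

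The quantity $\Phi$ equals $\Ex_\pi[E_\theta]$ plus $1/\eps$ times the entropy of $\pi$. The entropy is at most $\ln(L+1)$, and $\Phi\ge\max_\theta E_\theta$. Hence
\begin{equation}\label{eq:gibbs}
\Ex_\pi[F_\theta-\nu]=\max_\theta E_\theta-\Ex_\pi[E_\theta]\le\Lambda .
\end{equation}
Let $A^+$ and $A^-$ be the sums of $\sigma_{\ell(a)}(z)$ over the active buyer units and the active seller units, respectively. We proceed in three steps.

First, $A^+$ and $A^-$ are close. Draw cuts $\theta$ and $\theta'$ independently from $\pi$. Then $\sigma_t=\Pr[\theta\le t<\theta']$, so
\[
A^+-A^-=\sum_ie_i\sigma_{\ell(i)}
=\Ex\big[(E_\theta-E_{\theta'})\mathbf 1_{\theta<\theta'}\big]
=\Ex\big[(F_{\theta'}-\nu)\mathbf 1_{\theta<\theta'}\big]-\Ex\big[(F_{\theta}-\nu)\mathbf 1_{\theta<\theta'}\big].
\]
By~\eqref{eq:gibbs}, both of the last expectations lie in $[0,\Lambda]$. Thus $|A^+-A^-|\le\Lambda$.

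Second, we bound the base probabilities. For a trader of tier $t$, equation~\eqref{eq:lambda} gives
\[
\beta_{ik}\le\psi(s_i\lambda_t+\alpha)\le\psi(s_i\lambda_t)+2\alpha\sigma_t .
\]
Now $\psi(s_i\lambda_t)$ is $y_t$ for a buyer and $1-y_t$ for a seller. This is the probability that an active unit of $i$ is counted by $F_\theta$. Summing over the active units,
\begin{equation}\label{eq:over}
\sum_{\text{active}}\beta_{ik}\ \le\ \Ex_\pi[F_\theta]+2\alpha(A^++A^-)\ \le\ \nu+2\Lambda+4\alpha\min(A^+,A^-).
\end{equation}
The last term can be proportional to the volume of trade, and it is this term that the cancellations must remove.

Third, we bound the cancellations from below. Write $c=c(z)$ and
\[
g^+=e^{-2c}+\sum_{\text{seller units }b}\omega_be^{-2d(z,b)},\qquad
g^-=e^{-2c}+\sum_{\text{buyer units }b}\omega_be^{-2d(z,b)} .
\]
By Lemma~\ref{lem:est}(a,c), $h_i\ge\frac\delta4\sigma_{\ell(i)}g^+$ for a buyer and $h_i\ge\frac\delta4\sigma_{\ell(i)}g^-$ for a seller. Either of $g^+$ and $g^-$ may be small, but they cannot both be. Indeed, the intervals $[c(b),c(b)+\omega_b)$ of the units before $z$ partition $[0,c)$, so
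\[
g^++g^-\ \ge\ e^{-2c}+e^{-\eps/2}\int_0^ce^{-2u}\,du\ \ge\ e^{-2c}+\frac{1-e^{-2c}}3\ \ge\ \frac13 .
\]
Consequently,
\[
\sum_{\text{active}}h_i\ \ge\ \frac\delta4\,(g^+A^++g^-A^-)\ \ge\ \frac{\delta}{12}\min(A^+,A^-).
\]
Since $\delta/12\ge4\alpha$, subtracting this from~\eqref{eq:over} completes the proof.
\end{proof}

\begin{theorem}\label{thm:deficit}
Auction~\ref{alg:main} is ex-post individually rational. For all reports and all outcomes of the coins, its deficit is at most $R$.
\end{theorem}
\begin{proof}
A sincere trader in the main market has utility $U_i\ge0$. A sincere seller approached in line 1 sells only at a price that covers its cost. The other traders neither trade nor pay.

The reserve is bought for at most $4\Lambda$. By line 5, the deficit of the main market is $\sum_iU_i-G_{\mathrm{main}}$, evaluated at the reports. By Lemma~\ref{lem:U} and~\eqref{eq:G}, this is at most $5\Lambda$.
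\end{proof}

\section{The Auction Can Finance Itself}\label{sec:finance}
The subsidy $R$ does not grow with the number of traders. We can therefore raise it from a small random part of the market, and open Auction~\ref{alg:main} once the money is in hand. Let $N$ be the set of all traders, and let $J=\lceil\log_2(nm)\rceil+1$.

\subsection{Posted Prices with a Spread}
A \emph{plan} consists of a spread $\tau\in\{2^{-1},\dots,2^{-J}\}$ and prices $P_1\le\dots\le P_L$, each a multiple of $\tau$ in $[-1,2]$. It is run on a set of traders as follows. Each seller of tier $t$ offers its items of cost at most $P_t$. An offered item of tier $t$ is listed at $P_t+\tau$, and its seller receives $P_t$ if it is sold. The buyers come in a fixed order. Each repeatedly takes the cheapest acceptable item, as long as its marginal value is at least the listed price. Ties between items are broken by a fixed order of the sellers. No sincere trader loses by this, and the exchange earns $\tau$ per sale.

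A \emph{block} is a maximal interval of tiers with a common price $P$. There are at most $4/\tau$ blocks. Within a block, call a buyer unit \emph{willing} if its value is at least $P+\tau$, and a seller unit willing if its cost is at most $P$. For a set $M$ of traders, take in each block a maximum matching of the willing buyer units of $M$ to willing seller units of $M$ that are acceptable to them. The \emph{score} $\Pi(M)$ of the plan is $\tau$ times the total size of these matchings. Let $\Pi^*$ be the largest score of any plan on $N$.

\begin{lemma}\label{lem:plan}
Running a plan on $M$ earns at least $\Pi(M)/2$. Moreover, $W\le4+4J\,\Pi^*$.
\end{lemma}
\begin{proof}
No pair in the matchings defining $\Pi(M)$ can end with both units untraded. Otherwise its buyer would have stopped while an acceptable item was available at a price it was willing to pay. Each sale meets at most two of these pairs, which proves the first claim.

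For the second claim, $W$ is the value of the linear program that maximizes $\sum_as_az_ax_a$ over $0\le x_a\le1$, subject to $\sum_{\ell(a)\ge\theta}s_ax_a\le0$ for all $\theta$. Here $a$ ranges over the units of $N$. Indeed, up to the signs of its columns, the constraint matrix is an interval matrix, so it is totally unimodular. Take an integral optimum that discards nothing, and pair each unit bought with the unit supplying it.

Let $\xi_\theta\ge0$ be optimal multipliers, and set $p_t=\sum_{\theta\le t}\xi_\theta$. If $\xi_\theta>0$, then constraint $\theta$ is tight and no pair crosses that cut. So the two units of a pair face the same price $p$. By complementary slackness, their value $v$ and cost $c$ satisfy $c\le p\le v\le1$. We may replace each $p_t$ by $\min(p_t,1)$.

Fix a spread $\tau$. Under the plan $P_t=\tau\lfloor p_t/\tau\rfloor+\tau$, each pair with $v-p\ge2\tau$ consists of willing units in one block. Under the plan $P_t=\tau\lfloor p_t/\tau\rfloor-\tau$, the same holds for each pair with $p-c\ge2\tau$. So there are at most $\Pi^*/\tau$ pairs of each kind. Every $w\in[0,1]$ satisfies
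\[
w\le2\cdot2^{-J}+\sum_{\tau}2\tau\,\mathbf 1_{w\ge2\tau},
\]
where the sum is over the $J$ spreads. Apply this to $v-p$ and to $p-c$, and sum over the at most $nm\le2^J$ pairs.
\end{proof}

\subsection{The Self-Financing Auction}
We do not know how large a sample is needed, so Auction~\ref{alg:self} uses batches of doubling size.

\begin{algorithm}[h]
\caption{The Self-Financing Tiered Cancellation Auction}\label{alg:self}
\begin{algorithmic}[1]
\State Independently put each trader in batch $N_r$ with probability $\rho_r=2^{r-J-1}$, for $r=1,\dots,J$, and in no batch otherwise. Set $N_0=\emptyset$.
\For{$r=1,\dots,J$}
\State Choose a plan of maximum score on $N_{r-1}$, and run it on $N_r$.
\If{the exchange has earned at least $R$}
\State Run Auction~\ref{alg:main} on $N\setminus(N_1\cup\dots\cup N_r)$ and \textbf{terminate}.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

A best plan can be found by dynamic programming over tiers and prices, with ties broken by a fixed rule. The functions $x_{ik}$ are explicit step functions, and each step of Lemma~\ref{lem:round} shrinks a support. So both auctions use a number of real operations, including exponentials and logarithms, that is polynomial in $n$, $m$ and $L$.

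\begin{theorem}\label{thm:main}
Auction~\ref{alg:self} is always feasible, is ex-post individually rational, and never runs a deficit. Under sincere bidding, its expected loss on every instance is $O(m\log^2(nmL))$.
\end{theorem}
\begin{proof}
Each trader takes part in at most one market, and Auction~\ref{alg:main} is run only after $R$ has been earned. So the first three properties follow from Theorems~\ref{thm:eff} and~\ref{thm:deficit}. They imply that $G\ge0$ always. It remains to bound the loss.

We first show that the batches estimate all scores well. By K\"onig's theorem, the maximum matching in a block has the size of a minimum vertex cover. Given a cover, let $\theta$ be the lowest tier of an uncovered willing buyer unit, or $L+1$ if there is none. The cover contains the block's willing buyer units below $\theta$ and its willing seller units at or above $\theta$. These units themselves form a cover. So the matching has size $\min_\theta C_\theta$, where $C_\theta$ counts them.

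Such a count is determined by an interval of tiers, a cut, a spread and a price. There are therefore at most $8\cdot2^J(L+1)^3$ of them. Each trader contributes between $0$ and $m$ to a count $C$. Using $e^w-1\le2w$ and $1-e^{-w}\ge w/2$ on $[0,1]$, independence gives
\[
\Ex\big[e^{C(N_r)/m}\big]\le e^{2\rho_rC(N)/m},\qquad
\Ex\big[e^{-C(N_r)/m}\big]\le e^{-\rho_rC(N)/(2m)} .
\]
Set $u=m\ln\big(16nJ2^J(L+1)^3\big)$. By Markov's inequality and a union bound, with probability at least $1-1/n$ every count and every batch satisfy
\[
\tfrac12\rho_rC(N)-u\ \le\ C(N_r)\ \le\ 2\rho_rC(N)+u .
\]
Call this event \emph{good}. A plan has at most $4/\tau$ blocks, so in the good event every plan satisfies
\begin{equation}\label{eq:score}
\tfrac12\rho_r\Pi(N)-4u\ \le\ \Pi(N_r)\ \le\ 2\rho_r\Pi(N)+4u .
\end{equation}

In the good event, consider the plan chosen for $N_{r+1}$. Its score on $N_r$ is at least $\rho_r\Pi^*/2-4u$. By the upper bound in~\eqref{eq:score}, it has $\rho_r\Pi(N)\ge\rho_r\Pi^*/4-4u$. By the lower bound, with $\rho_{r+1}=2\rho_r$, its score on $N_{r+1}$ is at least $\rho_r\Pi^*/4-8u$. By Lemma~\ref{lem:plan}, it earns at least $R$ provided that
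\[
\rho_r\Pi^*\ \ge\ T:=8R+32u .
\]

If $\Pi^*<4T$, then the loss is at most $W\le4+16JT$. Otherwise, let $r$ be least with $\rho_r\Pi^*\ge T$. As $\rho_1\Pi^*\le1$ and $\rho_{J-1}=1/4$, we have $2\le r\le J-1$ and $\rho_r\Pi^*<2T$. Lemma~\ref{lem:plan} gives $W\le5J\Pi^*$, and so $\rho_rW\le10JT$.

Let $W'$ be the optimal gains of the traders outside $N_1\cup\dots\cup N_{r+1}$. A trader falls in this union with probability at most $4\rho_r$. So each trade of an optimal outcome is lost with probability at most $8\rho_r$, and $\Ex[W']\ge W-80JT$.

In the good event, Auction~\ref{alg:main} is run on a set containing all the traders outside this union. The posted-price rounds have non-negative gains, so Theorem~\ref{thm:eff} gives $G\ge W'-R$. Outside the good event, $G\ge0$ and $W'\le nm$. Therefore
\[
\Ex[G]\ \ge\ W-80JT-R-m .
\]
Finally, $J=O(\log(nm))$ and $T=O(m\log(nmL))$.
\end{proof}

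\section{Incentives in the Tiered Cancellation Auction}\label{sec:incentives}
A seller may misreport all its marginal costs. A buyer may misreport all its marginal values and its tier.

\begin{theorem}\label{thm:truth}
Auctions~\ref{alg:main} and~\ref{alg:self} are truthful in expectation.
\end{theorem}
\begin{proof}
Consider Auction~\ref{alg:main}. Whether a seller is approached in line 1 depends only on earlier sellers. If it is approached, it faces a posted price, and a sincere report is optimal. Otherwise its report affects neither the composition of the main market nor the functions $x_{ik}$. With true costs $c_k$ and reports $z_k$, its expected utility is
\[
\sum_{k:z_k\le1}\Big[x_{ik}(z_k)(z_k-c_k)+\int_{z_k}^\infty x_{ik}(z)\,dz\Big]\ \le\ \sum_k\int_{c_k}^\infty x_{ik}(z)\,dz .
\]
The inequality holds because each $x_{ik}$ is non-negative and non-increasing, by Lemma~\ref{lem:mono}. A sincere report attains equality.

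A buyer affects neither the reserve nor which other traders remain. Let $x^t_{ik}$ be its trade probabilities when it declares tier $t$, taken to be zero if it is then dismissed or the auction has terminated. Suppose it has true values $v_k$, and reports values $z_k$ and a tier $t\ge\ell(i)$. By Lemma~\ref{lem:mono}, its expected utility is
\[
\sum_k\Big[x^t_{ik}(z_k)(v_k-z_k)+\int_0^{z_k}x^t_{ik}(z)\,dz\Big]
\ \le\ \sum_k\int_0^{v_k}x^t_{ik}(z)\,dz
\ \le\ \sum_k\int_0^{v_k}x^{\ell(i)}_{ik}(z)\,dz .
\]
The last expression is its utility under a sincere report. If it declares $t<\ell(i)$, the items it receives are worthless to it. The first inequality, with every $v_k=0$, then shows that its expected utility is at most zero.

Now consider Auction~\ref{alg:self}, and fix the batches. Earlier batches determine which market a trader enters, if any, and which plan it faces. So it remains to check that running a plan is truthful. A sincere buyer receives its favourite bundle among the items left at the listed prices. For a seller, let $q$ be the number of items it would sell if it offered $m$. If it offers $k$ instead, the process is the same until its items run out, so it sells $\min(k,q)$. Its marginal costs are non-decreasing, so it does best by offering exactly the items whose cost is at most the posted price.
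\end{proof}

\end{document}
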